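\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,lmodern}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathsf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}
\DeclareMathOperator{\dist}{dist}
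\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{A high-dimensional theory for gradient boosting:\\ which interactions are learned, and when}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares gradient boosting with softmax trees, in which every split is selected among $K$ random proposals. The number $p$ of independent features tends to infinity and $K$ is small compared with $p$. In fixed dimension, the depth $d$ of the trees determines which interactions can be learned. We show that in high dimension the product of $K$ and the sample size also matters. Up to a factor $\log^2p$, the sample complexity of \emph{every} sparse regression function of interaction order $2\leq\ell\leq d$ is $p^\ell/K$. The lower bound holds for all learning rates and all stopping times, so hierarchical structure in the target brings no benefit. For small learning rates, including infinitesimal gradient boosting, we identify the limit of the boosting path: it is an explicit linear flow, which adaptive splitting accelerates by exactly the factor $K$. We deduce that the gain importances of the features converge to their Shapley effects.
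\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, high-dimensional regression, softmax tree, sample complexity, Shapley effects.

\noindent\textbf{MSC 2020 subject classifications:} primary 62G08; secondary 68Q32, 62G20.

\tableofcontents

\section{Introduction}

Gradient tree boosting \citep{F01,CG16} is valued for its ability to find interactions among many features, most of which may be irrelevant. Two explanations are commonly given. Trees of depth $d$ can represent interactions of order $d$. And since splits are chosen from the data, a main effect can lead a tree to a pairwise interaction, which can lead it to an interaction of order three, and so on. The second explanation is a statement about a single tree. Boosting subtracts what it has fitted, and thereby removes the very effects that are supposed to guide later trees. To know which interactions are learned, one has to follow the dynamics.

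Infinitesimal gradient boosting \citep{DD21} is a convenient framework for this. Each split is drawn among $K$ random proposals, as in Extra-Trees \citep{GEW06}, from a softmax distribution with inverse temperature $\beta$. The parameter $K$ plays the role of column subsampling at the nodes. \citet{DD22} proved a law of large numbers for this process, and \citet{DD26} a central limit theorem, both in fixed dimension and on bounded time intervals. For the squared loss, the former paper shows that the population flow converges weakly to the projection of the regression function on the interactions of order at most $d$. This limit depends neither on $K$ nor on $\beta$. Its authors observe that a larger $\beta$ gives a faster start, and leave open the comparison of whole trajectories. The statistical value of adaptive splitting is thus not visible in that theory.

More is known for other methods in high dimension. Inner-product kernel methods need about $p^\ell$ observations to learn components of degree $\ell$ \citep{GMMM21,MMM22}, and their gradient flows proceed one degree at a time \citep{GMY22}. Boosting with strongly randomized trees is closely related to a kernel method \citep{UBP23}. Two-layer networks can exploit a hierarchy of interactions, known as the merged staircase property \citep{ABM22}. On uniform binary features, \citet{TKB24} show that a greedy tree learns a generic function with this property from $O(\log p)$ observations, while greedy trees and forests need exponentially many when it fails. High-dimensional results for boosting itself mostly concern linear base learners \citep{B06,T26}. Random subsets of candidate learners have been analyzed from the viewpoint of optimization by \citet{LM20}, and \citet{P26} reports experiments in which column subsampling harms the learning of interactions.

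We determine here the behavior of softmax boosting when $p\to\infty$ and $\beta K\log p=o(p)$. Our first result is an explicit limit for the path, valid almost up to time $n$, the sample size: interactions of order $\ell$ are learned on the time scale $p^\ell/K$ (Theorem~\ref{thm:limit}). The second is a barrier that holds for arbitrary labels and at all times: if $nK\ll p^\ell$, no interaction of order $\ell$ is learned (Theorem~\ref{thm:barrier}). Together they give the sample complexity $p^\ell/K$, up to a factor $\log^2p$, for every sparse function of order $\ell$. The hierarchical explanation would suggest the time scale $(p/K)^\ell$. In fact only the last of the $\ell$ relevant splits benefits from the selection, and the others are found by chance. The reason is an entropy budget: the relative entropy of the splits with respect to completely random ones, integrated over time, is bounded by $\beta$ times the decrease of the training error. Our third result identifies the limit of the gain importances (Theorem~\ref{thm:shapley}).

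The analysis is limited to the squared loss and to independent features. It does not cover the hard maximum $\beta=\infty$, for which the question remains open. Some restriction on $K$ is necessary, because the barrier fails when $K\gg p$ (Example~\ref{ex:staircase}).

Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs} contains the proofs of the theorems. The empirical process and random matrix estimates are proved in Appendix~\ref{sec:appendix}.

\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Statistical framework.} We observe $(X_i,Y_i)_{1\leq i\leq n}$ in $[0,1]^p\times\mathbb{R}$, with empirical distribution $\P_n$. The features have law $\P_X=\mu^{\otimes p}$. We write $\ip{\cdot}{\cdot}$, $\norm{\cdot}$ for the inner product and norm of $L^2=L^2(\P_X)$, and $\ip{\cdot}{\cdot}_n$, $\norm{\cdot}_n$ for those of $L^2(\P_n)$. Convergence in measure is metrized by
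\[
\dist(F,G)=\int\min(1,|F-G|)\,\rmd\P_X.
\]
Convergence for $\dist$ to a function bounded by $B$ implies convergence in $L^2$ after clipping to $[-B,B]$.

Let $\mu_j$ be the operator that integrates the $j$th variable against $\mu$. The ANOVA decomposition of $G\in L^2$ is the orthogonal sum
\[
G=\sum_{J\subset\{1,\dots,p\}}G_J,\qquad G_J=\prod_{j\in J}(I-\mu_j)\prod_{j\notin J}\mu_j\,G.
\]
The \emph{order} of $G$ is the largest $|J|$ such that $\norm{G_J}\neq0$. We denote by $L^2_\ell$ the space of functions of order at most $\ell$ and by $\mathcal{P}_\ell$ the orthogonal projection onto it.

\medskip\noindent
\textbf{Softmax trees.} A split is a pair $\theta=(j,u)$ in $\Theta=\{1,\dots,p\}\times(0,1)$, and $\nu$ is the uniform distribution on $\Theta$. The split cuts the $j$th side of a rectangle $A$ at relative position $u$. This gives a lower part $A_0$, which contains the cut, and an upper part $A_1$. Given residuals $r\in L^2(\P_n)$, let $\P_n(r|A)$ be their mean over $A$, or $0$ if $A$ contains no observation. The \emph{gain} of the split is
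\[
\Gamma(A,\theta)=\sum_{v=0,1}\P_n(A_v)\big(\P_n(r|A_v)-\P_n(r|A)\big)^2.
\]
To split $A$, one draws $K$ independent proposals from $\nu$ and selects one of them with probability proportional to $e^{\beta\Gamma(A,\theta)}$. Starting from $[0,1]^p$ and iterating to depth $d$ gives $2^d$ leaves. The softmax tree $T$ equals $\P_n(r|A)$ on each leaf $A$. This is the base learner of \citet{DD21,DD22} for the squared loss.

\medskip\noindent
\textbf{Gradient boosting.} For a learning rate $\lambda\in(0,1]$, let
\[
F_0=\P_n[y],\qquad r_m=y-F_m,\qquad F_{m+1}=F_m+\lambda T_m,
\]
where $T_m$ is a softmax tree fitted to $r_m$ with fresh randomness. The model at time $t\geq0$ is $\hat F_t=F_{\lfloor t/\lambda\rfloor}$. For a fixed sample and $\lambda\to0$, this process converges in probability to infinitesimal gradient boosting, uniformly in $x$ and on bounded time intervals \citep[Theorem~1.9]{DD21}. The limit is deterministic given the sample, and we include it as the case $\lambda=0$. The symbol $\Ea$ denotes expectation over the randomness of the algorithm, given the sample.

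\subsection{Assumptions}

All limits are taken as $p\to\infty$. The depth $d$ and the law $\mu$ are fixed, while $n$, $K$, $\beta$ and $\lambda\in[0,1]$ may depend on $p$.

\begin{assumption}\label{ass:design}
The vectors $X_1,\dots,X_n$ are independent with law $\mu^{\otimes p}$, where $\mu$ is not a Dirac mass. Moreover, $\beta K\log p=o(p)$.
\end{assumption}

Continuous and discrete features are both allowed. A typical choice of parameters is $K=\lceil\sqrt p\rceil$ and $\beta=\log^2p$. The next assumption is not needed for the barrier.

\begin{assumption}\label{ass:sparse}
The pairs $(X_i,Y_i)$ are i.i.d.\ with law $\P$, and $|Y_i|\leq1$. The regression function is $F^*(x)=f(x^1,\dots,x^s)$ for a fixed measurable $f:[0,1]^s\to[-1,1]$.
\end{assumption}

We write $S=\{1,\dots,s\}$, and $f_J$, $J\subset S$, for the ANOVA components of $F^*$. The algorithm does not know $S$. No smoothness of $f$ is required.

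\subsection{Convergence to the high-dimensional limit}

On $L^2(\mu)$, let $\Pi_u$ be the conditional expectation given $\1_{x\leq u}$, with $\Pi_ug=\int g\,\rmd\mu$ if $\mu[0,u]\in\{0,1\}$. Define the stump operator
\[
\Lambda g=\int_0^1\Big(\Pi_ug-\int g\,\rmd\mu\Big)\rmd u,
\]
and let $\Lambda_J$ apply $\Lambda$ in every variable of $J$. As an average of orthogonal projections of rank at most one, $\Lambda$ is compact and $0\preceq\Lambda\preceq I$. It is also bounded for the supremum norm. If $g$ is centered and $\Lambda g=0$, then $\int_{[0,u]}g\,\rmd\mu=0$ for almost all $u$, so that $g=0$. Expanding in a tensor basis of eigenfunctions, we get
\begin{equation}\label{eq:decay}
\norm{e^{-z\Lambda_J}f_J}\downarrow0\quad\text{as }z\to\infty,\qquad J\neq\emptyset.
\end{equation}
Let $c_k=d!/(d-k)!$ for $k\leq d$, and $c_k=0$ for $k>d$. The limit flow is
\begin{equation}\label{eq:flow}
\bar F_t=F^*-\sum_{\emptyset\neq J\subset S}\exp\Big(-\frac{c_{|J|}\,t}{p^{|J|}}\Lambda_J\Big)f_J.
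\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{ass:design} and~\ref{ass:sparse} hold, with $\lambda\to0$ and $\beta/\log(eK)\to\infty$. Let $t^*\geq1$ satisfy $t^*\log^2(np)=o(n)$. Then
\[
\sup_{0\leq t\leq t^*}\dist\big(\hat F_t,\bar F_{Kt}\big)\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The learning rate may be zero, or may tend to zero arbitrarily slowly. The case $K=1$ is that of completely random trees, which are also obtained for $\beta=0$. Passing from $\beta=0$ to a large $\beta$ therefore amounts to the time change $t\mapsto Kt$, while the admissible horizon $t^*$ stays the same.

The path has plateaus. If $1\leq\ell\leq d$ and $t\leq t^*$ satisfies
\begin{equation}\label{eq:plateau}
Kt/p^\ell\to\infty,\qquad\text{and either }\ell=d\text{ or }Kt/p^{\ell+1}\to0,
\end{equation}
then $\dist(\hat F_t,\mathcal{P}_\ell F^*)\to0$ in probability, by \eqref{eq:decay}.

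\begin{example}
If $\mu$ is carried by $\{0,1\}$, then $\Lambda_Jf_J=f_J$ and components of order $k$ are learned at the exponential rate $c_kK/p^k$. If $\mu$ is uniform on $[0,1]$, then $\Lambda$ is the operator associated with the statistic of \citet{AD52}. Its eigenfunctions are the shifted Legendre polynomials, with eigenvalue $1/(i(i+1))$ in degree $i\geq1$.
\end{example}

\subsection{A barrier on the order of interactions}

For $x,x'\in[0,1]^p$, let $x_{(M)}$ be $x$ with its coordinates in $M$ replaced by those of $x'$. The mixed difference
\[
\delta_JF(x,x')=\sum_{M\subset J}(-1)^{|M|}F(x_{(M)})
\]
vanishes on every function that does not depend on one of the variables in $J$. Its $L^1$ norm is taken under $\P_X\otimes\P_X$.

\begin{theorem}\label{thm:barrier}
Let Assumption~\ref{ass:design} hold, with $\log^2p\leq n\leq p^d/\log^2p$. Let $2\leq\ell\leq d$ and
\[
\eta=\frac{nK}{p^\ell}+\frac{\beta K}{p}.
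\]
There is a constant $C=C(d,\mu)$ such that, with probability tending to one over $X_1,\dots,X_n$, the following holds for all labels with $\P_n[y^2]\leq1$ and all $\lambda\in[0,1]$.
\begin{enumerate}[(i)]
\item For every $g\in L^2$ of unit norm that is orthogonal to $L^2_{\ell-1}$,
\[
\Ea\Big[\sup_{t\geq0}|\ip{g}{\hat F_t}|\Big]\leq C\sqrt{\eta\log p}.
\]
In particular, $\sup_{t\geq0}\norm{\hat F_t-\mathcal{P}_{\ell-1}\hat F_t}\leq C\sqrt{\eta\log p}$ when $\lambda=0$.
\item For every set $J$ of $\ell$ features, $\Ea\big[\sup_{t\geq0}\norm{\delta_J\hat F_t}_{L^1}\big]\leq C\eta$.
\end{enumerate}
\end{theorem}

Take $g$ proportional to $F^*-\mathcal{P}_{\ell-1}F^*$ in (i). If $\eta\log p\to0$, we obtain for any regression function, sparse or not,
\begin{equation}\label{eq:risk}
\inf_{t\geq0}\norm{\hat F_t-F^*}\geq\norm{F^*-\mathcal{P}_{\ell-1}F^*}-\oP.
\end{equation}
For sparse functions, the two theorems match.

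\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{ass:design} and~\ref{ass:sparse} hold, and let $f$ have order $\ell$, with $2\leq\ell\leq d$.
\begin{enumerate}[(i)]
\item Suppose $nK/(p^\ell\log^2p)\to\infty$, $\lambda\to0$ and $\beta/\log(eK)\to\infty$. Then there are times with $p^\ell/K\ll t\ll n/\log^2(np)$, and for any such choice $\dist(\hat F_t,F^*)\to0$ in probability.
\item Suppose $nK/p^\ell\to0$ and $\log^2p\leq n\leq p^d/\log^2p$. There is $c=c(f,\mu)>0$ such that, for any learning rate, $\inf_{t\geq0}\dist(\hat F_t,F^*)\geq c$ with probability tending to one.
\end{enumerate}
\end{corollary}

In (ii), the upper bound on $n$ is automatic if $\ell<d$ or $K\geq\log^2p$.

\begin{remark}
Let $n=p^{\alpha+o(1)}$ and $K=p^{\kappa+o(1)}$, where $\alpha+\kappa>1$ is not an integer, and set
\[
\ell=\min\big(d,\lfloor\alpha+\kappa\rfloor\big).
\]
Under the conditions of Theorem~\ref{thm:limit}, boosting stopped at $t=n/\log^3(np)$ converges in measure to $\mathcal{P}_\ell F^*$. By \eqref{eq:risk} at order $\ell+1$, no stopping rule beats this projection in $L^2$. Raising the depth above $\lfloor\alpha+\kappa\rfloor$ thus gives access to no further interaction.
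\end{remark}

\begin{example}\label{ex:staircase}
Let $\mu$ be uniform on $\{0,1\}$, $\chi_j(x)=2x^j-1$, $d=\ell\geq2$, and consider the noiseless staircase
\[
Y=F^*(X),\qquad F^*=\tfrac1\ell(\chi_1+\chi_1\chi_2+\dots+\chi_1\cdots\chi_\ell).
\]
Take $\beta=\log^2p$ and $\lambda=1$. For $K=\lfloor p/\log^4p\rfloor$, Corollary~\ref{cor:complexity} shows that $n=p^{\ell-1}$ observations are not enough.

For $K=\lceil p\log p\rceil$, on the other hand, $n=\lceil\log^2p\rceil$ observations suffice. Indeed, in a cell obtained by splitting on $1,\dots,k-1$, feature $k$ has population gain $2^{1-k}\ell^{-2}$ and every other feature has gain zero. Empirical gains are uniformly close to these values by Lemma~\ref{lem:deviation}. Feature $k$ is therefore proposed and selected with probability tending to one, and then $F_1=F^*$ almost everywhere. This is the staircase mechanism studied by \citet{TKB24}. A polylogarithmic reduction of $K$ is enough to destroy it.
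\end{example}

\subsection{Variable importance}

Let $\Gamma_{m,j}$ be the sum of the gains of the splits of $T_m$ on feature $j$. Up to normalization, the gain importance \citep{F01} of feature $j$ is
\[
\mathcal{I}_j(t)=\lambda(2-\lambda)\sum_{m<\lfloor t/\lambda\rfloor}\Gamma_{m,j}.
\]
These importances add up to the decrease of the training error. For $\lambda=0$, we define $\mathcal{I}_j(t)$ as twice the time integral of the expected gain on feature $j$.

\begin{theorem}\label{thm:shapley}
Under the conditions of Theorem~\ref{thm:limit}, let $t\leq t^*$ satisfy \eqref{eq:plateau}. Then
\[
\sum_{j=1}^p|\mathcal{I}_j(t)-\phi_j|\longrightarrow0\quad\text{in probability},\qquad\text{where }\ \phi_j=\sum_{\substack{J\subset S,\ J\ni j\\|J|\leq\ell}}\frac{\norm{f_J}^2}{|J|}.
\]
\end{theorem}

The numbers $\phi_j$ are the Shapley effects of $\mathcal{P}_\ell F^*$ \citep{O14}. In the situation of Corollary~\ref{cor:complexity}~(i), with $t$ on the plateau of order $\ell$, they are those of $F^*$ itself. The closest result we know of is due to \citet{SLHWG21}, who identify impurity importances with Shapley values for forests of totally randomized trees.

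\section{Preliminaries}\label{sec:prelim}

From now on, $C$ is a constant that depends only on $d$, $\mu$ and, under Assumption~\ref{ass:sparse}, on $s$. In this section $\lambda>0$ and $\P_n[y^2]\leq1$.

On the sample, $T_m$ is an orthogonal projection of $r_m$ onto a space that contains the constants. The residuals are therefore centered, and $\norm{r_{m+1}}_n^2=\norm{r_m}_n^2-\lambda(2-\lambda)\norm{T_m}_n^2$. It follows that
\begin{equation}\label{eq:energy}
\norm{r_m}_n\leq1,\qquad\lambda\sum_{m\geq0}\norm{T_m}_n^2\leq1.
\end{equation}

\subsection{Explicit formulas for softmax trees}

A \emph{path} is a sequence $a=(\theta_1,v_1,\dots,\theta_i,v_i)$ of splits and of directions $v_l\in\{0,1\}$, with $0\leq i\leq d-1$. It leads from the root to a rectangle $A(a)$. A \emph{branch} $b=(a,\theta)$ is a path followed by a split of $A(a)$. The reference measures $\rmd a$ and $\rmd b$ are obtained by summing over lengths and directions and integrating every split against $\nu$. Both have total mass $2^d-1$, and we write $|\cdot|$ for the measure of a set.

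For $\bth\in\Theta^d$, the \emph{symmetric tree} $\bth$ uses the split $\theta_i$ at every node of depth $i-1$. If $\mathcal{B}(\bth)$ is the set of its branches, then
\begin{equation}\label{eq:symmetric}
\int\psi(b)\,\rmd b=\int\sum_{b\in\mathcal{B}(\bth)}\psi(b)\,\nu^{\otimes d}(\rmd\bth).
\end{equation}

If $b$ splits $A$ into $A_0$ and $A_1$, set
\begin{equation}\label{eq:H}
H^n_bg=\P_n(g|A_0)\1_{A_0}+\P_n(g|A_1)\1_{A_1}-\P_n(g|A)\1_A.
\end{equation}
This is an orthogonal projection in $L^2(\P_n)$, and the projections associated with the branches of one tree are mutually orthogonal.

Fix centered residuals $r$ with $\norm{r}_n\leq1$. The gain of $b=(a,\theta)$ is $\Gamma(b)=\norm{H^n_br}_n^2\leq1$. The split selected at $A(a)$ has density
\[
q(\theta|a)=K\int\frac{e^{\beta\Gamma(a,\theta)}}{e^{\beta\Gamma(a,\theta)}+\sum_{k=2}^Ke^{\beta\Gamma(a,\theta_k)}}\,\nu(\rmd\theta_2)\cdots\nu(\rmd\theta_K)
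\]
with respect to $\nu$. Since gains are nonnegative,
\begin{equation}\label{eq:q}
q(\theta|a)\leq\min\big(K,e^{\beta\Gamma(a,\theta)}\big).
\end{equation}
Let $\rho(a)$ be the product of these densities along $a$, and $\rho(b)=\rho(a)q(\theta|a)$. The branches of the softmax tree have intensity $\rho(b)\,\rmd b$. On the sample, $T$ is the sum of $H^n_br$ over these branches, so that
\begin{equation}\label{eq:mean}
\Ea[T]=\int\rho(b)H^n_br\,\rmd b,\qquad D(r):=\Ea\norm{T}_n^2=\int\rho(b)\Gamma(b)\,\rmd b.
\end{equation}
We write $D_m=D(r_m)$. By \eqref{eq:energy},
\begin{equation}\label{eq:budget}
\lambda\sum_{m\geq0}\Ea[D_m]\leq1.
\end{equation}

The population operator $H_b$ is defined as in \eqref{eq:H}, with $\P_n(g|A)$ replaced by
\[
\P(g|A)=\int g\,\rmd\textstyle\bigotimes_j\mu(\cdot|I_j),\qquad A=\prod_jI_j.
\]
We use the convention $\mu(\cdot|I)=\mu$ when $\mu(I)=0$, which makes the next lemma hold everywhere. The operator $H_b$ is an orthogonal projection in $L^2$.

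\begin{lemma}\label{lem:population}
Let $g=g_J$ be a bounded ANOVA component, with $|J|=k\geq1$. Then $H_bg=0$ unless every feature of $J$ occurs in $b$ and the last feature of $b$ is in $J$. Moreover,
\[
\Big\lVert\int H_bg\,\rmd b-c_kp^{-k}\Lambda_Jg\Big\rVert_\infty\leq Cp^{-k-1}\norm{g}_\infty.
\]
\end{lemma}

\begin{proof}
The three means in $H_bg$ vanish if a feature of $J$ is missing from $b$. They coincide if the last feature is not in $J$.

By \eqref{eq:symmetric} and telescoping, $\int H_bg\,\rmd b$ is the average over $\bth$ of $\sum_A\P(g|A)\1_A$, where $A$ ranges over the leaves of the symmetric tree. This function vanishes unless all features of $J$ occur in $\bth$. If each occurs exactly once, it equals $(\bigotimes_{j\in J}\Pi_{u_j})g$, where $u_j$ is the threshold used for $j$. Its average over the thresholds is then $\Lambda_Jg$. This case has probability $c_kp^{-k}(1+O(1/p))$, and the remaining case has probability $O(p^{-k-1})$.
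\end{proof}

\subsection{The entropy budget}

A softmax tree can differ from a completely random one only by having a positive gain, and the total gain is limited by \eqref{eq:budget}. Measuring the adaptivity of a selection rule by a relative entropy is a familiar idea in adaptive data analysis \citep{RZ16}.

\begin{lemma}\label{lem:entropy}
Both $\int(\sqrt{\rho(a)}-1)^2\,\rmd a$ and $\int(\sqrt{\rho(b)}-1)^2\,\rmd b$ are at most $2^d\beta D(r)$. Consequently, for every measurable set $\mathcal{N}$ of paths,
\[
\int_{\mathcal{N}}\rho\,\rmd a\leq C\big(|\mathcal{N}|+\beta D(r)\big),\qquad\int_{\mathcal{N}}|\rho-1|\,\rmd a\leq C\Big(\beta D(r)+\sqrt{\beta D(r)|\mathcal{N}|}\Big).
\]
\end{lemma}

\begin{proof}
Fix the length and the directions; there are $2^d-1$ choices. Then $\rho$ is the probability density of the splits that the tree makes along these directions. By \eqref{eq:q}, $\log\rho$ is at most $\beta$ times the sum of their gains, which is at most $\beta\norm{T}_n^2$. Jensen's inequality gives
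\[
\int(\sqrt\rho-1)^2=2-2\int\sqrt\rho\leq-2\log\int\sqrt\rho\leq\int\rho\log\rho\leq\beta D(r).
\]
The consequences follow from $\rho\leq2+2(\sqrt\rho-1)^2$, from $|\rho-1|\leq(\sqrt\rho-1)^2+2|\sqrt\rho-1|$, and from the Cauchy--Schwarz inequality.
\end{proof}

We say that a tree \emph{captures} $J$ if one of its branches contains all the features of $J$. The next bound holds for every data set.

\begin{proposition}\label{prop:capture}
If $|J|=\ell\leq d$, the softmax tree captures $J$ with probability at most $C\big(Kp^{-\ell}+\beta KD(r)/p\big)$.
\end{proposition}

\begin{proof}
Let $\mathcal{N}$ be the set of paths with at least $\ell-1$ splits on $J$, so that $|\mathcal{N}|\leq Cp^{1-\ell}$. A tree that captures $J$ has a branch $(a,\theta)$ with $a\in\mathcal{N}$ and $\theta$ a split on $J$. Since $q\leq K$, the expected number of such branches is at most $(K\ell/p)\int_{\mathcal{N}}\rho\,\rmd a$. Apply Lemma~\ref{lem:entropy}.
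\end{proof}

In the other direction, a proposal with a large gain is almost always accepted at a node where the mean gain $\bar\Gamma(a)=\int\Gamma(a,\theta)q(\theta|a)\,\nu(\rmd\theta)$ is small.

\begin{lemma}\label{lem:accept}
Let $\beta>0$ and $\gamma=2\log(eK)/\beta$. For every branch $(a,\theta)$,
\[
\big(1-q(\theta|a)/K\big)\,\Gamma(a,\theta)\leq\bar\Gamma(a)+\gamma.
\]
\end{lemma}

\begin{proof}
We may assume $K\geq2$. The first factor is the probability that the first proposal is rejected, given that it equals $\theta$. Let $\Gamma=\Gamma(a,\theta)$ and let $M$ be the largest gain among the other proposals. Given the proposals, rejection has probability at most $\min(1,Ke^{-\beta(\Gamma-M)})$. Distinguishing whether $\Gamma$ exceeds $M+\beta^{-1}\log K$, and using $ze^{-\beta z}\leq1/\beta$, we find
\[
\Gamma\min\big(1,Ke^{-\beta(\Gamma-M)}\big)\leq M+\beta^{-1}\log(eK).
\]
The softmax average of $K$ numbers is at least their maximum minus $\beta^{-1}\log K$, because the entropy of the weights is at most $\log K$. Hence $\Ea[M]\leq\bar\Gamma(a)+\beta^{-1}\log K$.
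\end{proof}

\subsection{Uniform deviations}\label{sec:deviations}

Let $\epsilon_n=\sqrt{\log(np)/n}$, and let $\mathcal{A}$ be the class of rectangles with at most $2d$ sides different from $[0,1]$. We call a deterministic family $\mathcal{U}$ of functions on $[0,1]^p$ \emph{small} if its members are bounded uniformly in $p$ and it has a $1/n$-net of cardinality $O(n)$ for the supremum norm.

\begin{lemma}\label{lem:deviation}
Under Assumption~\ref{ass:design}, with probability tending to one,
\begin{equation}\label{eq:dev1}
\sup_{A\in\mathcal{A}}\big|\sqrt{\P_n(A)}-\sqrt{\P_X(A)}\big|\leq C\epsilon_n.
\end{equation}
If Assumption~\ref{ass:sparse} also holds and $\mathcal{U}$ is small, then with probability tending to one,
\begin{equation}\label{eq:dev2}
\sup_{U\in\mathcal{U}}\sup_b\norm{H^n_b(y-F^*+U)-H_bU}_n=O(\epsilon_n).
\end{equation}
\end{lemma}

Under \eqref{eq:dev1}, every leaf satisfies $\P_X(A)\leq2\P_n(A)+C\epsilon_n^2$. A fitted tree vanishes on empty leaves, and the other leaves have $\P_n(A)\geq1/n$. Every fitted tree therefore satisfies
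\begin{equation}\label{eq:norms}
\norm{T}^2\leq C\log(np)\norm{T}_n^2,\qquad\norm{T}_{L^1}\leq C\big(1+\epsilon_n^2\sqrt n\big)\norm{T}_n.
\end{equation}
The next lemma passes from the sample to the population.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{ass:design} hold, let $\mathcal{U}$ be small, and let $t^*$ be as in Theorem~\ref{thm:limit}. Uniformly in $m\leq t^*/\lambda$ and $G\in\mathcal{U}$,
\[
\dist(F_m,G)\leq\norm{F_m-G}_n+\oP.
\]
\end{lemma}

\subsection{A lower bound on the mean gain}\label{sec:gain}

The last tool shows that the training residuals die out on a time scale at most of order $n+\beta^2\log p$, after which the model hardly moves.

\begin{proposition}\label{prop:gain}
Let Assumption~\ref{ass:design} hold, with $n\leq p^d/\log^2p$. With probability tending to one, every centered $r\in\mathbb{R}^n$ with $\norm{r}_n\leq1$ satisfies
\[
\norm{r}_n^2\leq C(n+\beta^2\log p)\,D(r).
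\]
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

It suffices to treat $\lambda>0$. The expectation bounds of Theorem~\ref{thm:barrier} are uniform in $\lambda$, and pass to $\lambda=0$ by Fatou's lemma. When $\lambda=0$, $\hat F_t$ is deterministic given the sample, and taking the supremum over $g$ gives the last claim of (i).

For a fixed sample, the importances also converge in probability as $\lambda\to0$. Indeed, replacing $\Gamma_{m,j}$ by its conditional mean changes $\mathcal{I}_j$ by a martingale of variance at most $4\lambda$, by \eqref{eq:energy}, and this conditional mean is a continuous function of $r_m$. In Theorems~\ref{thm:limit} and~\ref{thm:shapley}, we may thus replace $\lambda=0$ by a positive learning rate that tends to zero fast enough with $p$.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:proof-limit}

The assumptions imply $K/p\to0$, $\epsilon_n\to0$ and $\gamma\to0$. We take $p$ large enough that $K\leq p$, $\beta\geq1$ and $\gamma\leq1$. Fix $\tau\geq1$. Constants $C_\tau$ and the terms $\oP$ may depend on $\tau$.

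\medskip\noindent
\textbf{Step 1: a truncated flow.} Set $t_0=0$, and for $1\leq k\leq d$ set $t_k=\tau p^k/K$ and $\kappa_k=c_kK/p^k$. For $J\subset S$ with $1\leq|J|=k\leq d$, define
\[
V_J(t)=e^{-\kappa_kt\Lambda_J}f_J,\qquad U_J(t)=(1-t/t_k)_+V_J(t).
\]
For $|J|>d$, let $U_J=V_J=f_J$. Let $U$ and $V$ be the sums over $J\neq\emptyset$, so that $\bar F_{Kt}=F^*-V(t)$. Define
\[
\omega(\tau)=\sum_{1\leq|J|\leq d}\frac1{t_{|J|}}\int_0^{t_{|J|}}\norm{V_J(t)}\,\rmd t,\qquad Z=\sum_{1\leq|J|\leq d}\frac1{t_{|J|}}\int_0^{t_{|J|}}\norm{V_J(t)}_n\,\rmd t.
\]
The number $\omega(\tau)$ does not depend on $p$, and it tends to $0$ as $\tau\to\infty$ by \eqref{eq:decay}. Since $\norm{V_J(t)}$ is nonincreasing, and by Jensen's inequality,
\begin{equation}\label{eq:omega}
\sup_{t\geq0}\norm{U(t)-V(t)}\leq\omega(\tau),\qquad\E[Z]\leq\omega(\tau).
\end{equation}
For $|J|=k\leq d$ we have
\begin{equation}\label{eq:Udot}
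-\dot U_J=\kappa_k\Lambda_JU_J+t_k^{-1}V_J\1_{t<t_k},\qquad\norm{\dot U_J}_\infty\leq C_\tau Kp^{-k}\1_{t<t_k}.
\end{equation}
Hence the curve $t\mapsto U(t)$ has length at most $C_\tau$ in supremum norm, and its range is a small family. We work on the event of Lemma~\ref{lem:deviation} for this family.

Define the ideal residual $e_m$, the error $w_m$ and the ideal increment $z_m$ by
\[
e_m=y-F^*+U(\lambda m),\qquad w_m=r_m-e_m,\qquad z_m=\frac{U(\lambda m)-U(\lambda m+\lambda)}{\lambda}.
\]
Then $w_{m+1}=w_m+\lambda(z_m-T_m)$ and $\norm{w_m}_n\leq C_\tau$. Also $w_0=\P[y]-\P_n[y]=\oP$. Our aim is to prove
\begin{equation}\label{eq:W}
W:=\max_{m\leq t^*/\lambda}\norm{w_m}_n\leq2Z+\oP.
\end{equation}

\medskip\noindent
\textbf{Step 2: the ideal increment.} Say that $m$ is in \emph{stage} $k\leq d$ if $t_{k-1}\leq\lambda m<t_k$, and in stage $d+1$ if $\lambda m\geq t_d$. Stage $k\leq d$ contains at most $2t_k/\lambda$ steps. Let $\mathcal{N}_k$ be the set of paths with at least $k-1$ splits on $S$. Let $\mathcal{B}_k$ be the set of branches $(a,\theta)$ with $a\in\mathcal{N}_k$ and $\theta$ a split on $S$. Then
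\[
|\mathcal{N}_k|\leq Cp^{1-k},\qquad|\mathcal{B}_k|\leq Cp^{-k},\qquad\mathcal{B}_{d+1}=\emptyset.
\]
In stage $k$, all components of $U(\lambda m)$ have order at least $k$. By Lemma~\ref{lem:population}, $H_bU(\lambda m)=0$ outside $\mathcal{B}_k$, so \eqref{eq:dev2} gives
\begin{equation}\label{eq:null}
\norm{H^n_be_m}_n\leq C_\tau\epsilon_n,\qquad b\notin\mathcal{B}_k.
\end{equation}
For $k\leq d$, the same two results give
\[
\Big\lVert K\int_{\mathcal{B}_k}H^n_be_m\,\rmd b-\kappa_k\sum_{|J|=k}\Lambda_JU_J(\lambda m)\Big\rVert_n\leq C_\tau Kp^{-k}(\epsilon_n+1/p).
\]
We compare this with $z_m$, using \eqref{eq:Udot}. Components of order larger than $k$ contribute at most $C_\tau Kp^{-k-1}$ to $z_m$. During one step, each $U_J$ moves by at most $C_\tau K/p$. The terms $t_k^{-1}V_J$ contribute at most $Z$ over all times. Summing over the steps and the stages, we obtain
\begin{equation}\label{eq:z}
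z_m=K\int_{\mathcal{B}_k}H^n_be_m\,\rmd b+\zeta_m,\qquad\lambda\sum_{m\geq0}\norm{\zeta_m}_n\leq Z+C_\tau(\epsilon_n+K/p).
\end{equation}
In stage $d+1$, we have $z_m=\zeta_m=0$.

\medskip\noindent
\textbf{Step 3: relevant branches have weight $K$.} For $m$ in stage $k$, with $\rho$ and $\Gamma$ computed from $r_m$, let
\[
R_m=\int_{\mathcal{B}_k}|K-\rho(b)|\sqrt{\Gamma(b)}\,\rmd b.
\]
For $b=(a,\theta)$, write $K-\rho(b)=K(1-\rho(a))+K\rho(a)(1-q(\theta|a)/K)$. Since $\Gamma\leq1$ and $0\leq1-q/K\leq1$, Lemma~\ref{lem:accept} yields
\[
|K-\rho(b)|\sqrt{\Gamma(b)}\leq K|1-\rho(a)|+K\rho(a)\Big(\sqrt{\bar\Gamma(a)}+\sqrt\gamma\Big).
\]
Integration over $\theta$ gives a factor $s/p$. To integrate over $a\in\mathcal{N}_k$, we use Lemma~\ref{lem:entropy}, the identity $\int\rho\bar\Gamma\,\rmd a=D_m$ and the Cauchy--Schwarz inequality. As $\beta\geq1$ and $\gamma\leq1$, the result is
\[
R_m\leq\frac{CK}{p}\Big(\beta D_m+\sqrt{\beta D_mp^{1-k}}+p^{1-k}\sqrt\gamma\Big).
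\]
Now sum over the at most $2\tau p^k/(\lambda K)$ steps of each stage $k\leq d$. By \eqref{eq:budget} and Cauchy--Schwarz again,
\begin{equation}\label{eq:R}
\lambda\sum_{m\geq0}\Ea[R_m]\leq C\Big(\frac{\beta K}{p}+\sqrt{\frac{\tau\beta K}{p}}+\tau\sqrt\gamma\Big)\longrightarrow0.
\end{equation}

\medskip\noindent
\textbf{Step 4: stability.} Let $\bar T_m=\int\rho(b)H^n_br_m\,\rmd b$ be the conditional mean of $T_m$. We have
\begin{equation}\label{eq:expansion}
\norm{w_{m+1}}_n^2-\norm{w_m}_n^2=2\lambda\ip{w_m}{z_m-\bar T_m}_n+2\lambda\ip{w_m}{\bar T_m-T_m}_n+\lambda^2\norm{z_m-T_m}_n^2.
\end{equation}
By \eqref{eq:energy} and \eqref{eq:Udot}, the last terms sum to at most $C_\tau\lambda$. The middle terms are martingale increments with total variance at most $C_\tau\lambda$. By Doob's inequality, their partial sums are uniformly $\oP$.

For the first term we insert \eqref{eq:z} and argue branch by branch, using $r_m=e_m+w_m$. If $b\notin\mathcal{B}_k$, then \eqref{eq:null} gives
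\[
-\ip{w_m}{H^n_br_m}_n=-\norm{H^n_bw_m}_n^2-\ip{H^n_bw_m}{H^n_be_m}_n\leq\tfrac14\norm{H^n_be_m}_n^2\leq C_\tau\epsilon_n^2.
\]
If $b\in\mathcal{B}_k$, then
\begin{align*}
\ip{w_m}{KH^n_be_m-\rho(b)H^n_br_m}_n&=-K\norm{H^n_bw_m}_n^2+(K-\rho(b))\ip{w_m}{H^n_br_m}_n\\
&\leq C_\tau|K-\rho(b)|\sqrt{\Gamma(b)}.
\end{align*}
Since $\int\rho\,\rmd b=2^d-1$, we get
\[
\ip{w_m}{z_m-\bar T_m}_n\leq\norm{w_m}_n\norm{\zeta_m}_n+C_\tau(\epsilon_n^2+R_m).
\]
Sum \eqref{eq:expansion} and use \eqref{eq:z}, \eqref{eq:R} and $t^*\epsilon_n^2\to0$. This gives $W^2\leq2WZ+\oP$, which proves \eqref{eq:W}.

\medskip\noindent
\textbf{Step 5: conclusion.} Let $t\leq t^*$ and $m=\lfloor t/\lambda\rfloor$. We have $w_m=F^*-U(\lambda m)-F_m$ and $\norm{U(t)-U(\lambda m)}_\infty\leq C_\tau K/p$. Apply Lemma~\ref{lem:transfer} to the small family $\{F^*-U(t):t\geq0\}$. With \eqref{eq:omega} and \eqref{eq:W}, this gives
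\[
\sup_{t\leq t^*}\dist(\hat F_t,\bar F_{Kt})\leq2Z+\omega(\tau)+\oP.
\]
The left side does not depend on $\tau$. Since $\E[Z]\leq\omega(\tau)\to0$ as $\tau\to\infty$, the theorem follows from Markov's inequality.\qed

\subsection{Proofs of Theorem~\ref{thm:barrier} and Corollary~\ref{cor:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We work on the event where \eqref{eq:dev1} and Proposition~\ref{prop:gain} hold. It involves only the features. Let $N=C(n+\beta^2\log p)$ be the factor in that proposition. As $\ell\geq2$ and $\beta\log p=o(p)$, we have $NK/p^\ell\leq C\eta$.

The energy identity gives $\norm{r_m}_n-\norm{r_{m+1}}_n\geq\lambda\norm{T_m}_n^2/(2\norm{r_m}_n)$, with the convention $0/0=0$. Hence $\lambda\sum_m\Ea[D_m/\norm{r_m}_n]\leq2$. By Proposition~\ref{prop:gain}, the ratio $D_m/\norm{r_m}_n$ is at least $\sqrt{D_m/N}$ and at least $\norm{r_m}_n/N$. Therefore
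\begin{equation}\label{eq:freeze}
\lambda\sum_{m\geq0}\Ea\sqrt{D_m}\leq2\sqrt N,\qquad\lambda\sum_{m\geq0}\Ea\norm{r_m}_n\leq2N.
\end{equation}

(i) The component $(T_m)_J$ vanishes unless $T_m$ captures $J$. By \eqref{eq:norms},
\[
|\ip{g}{T_m}|\leq C\sqrt{\log p}\,\norm{T_m}_n\Big(\sum_{|J|\geq\ell}\norm{g_J}^2\1_{\{T_m\text{ captures }J\}}\Big)^{1/2}.
\]
A tree that captures $J$ captures its subsets. By Proposition~\ref{prop:capture} and the Cauchy--Schwarz inequality, the conditional mean of the right side given $r_m$ is at most
\[
C\sqrt{\log p}\,\Big(\sqrt{Kp^{-\ell}D_m}+\sqrt{\beta K/p}\;D_m\Big).
\]
Since $\ip{g}{F_0}=0$, we have $\sup_t|\ip{g}{\hat F_t}|\leq\lambda\sum_m|\ip{g}{T_m}|$. We conclude by \eqref{eq:freeze} and \eqref{eq:budget}.

(ii) Likewise $\delta_JF_0=0$, and $\delta_JT_m=0$ unless $T_m$ captures $J$. Since $n\geq\log^2p$, \eqref{eq:norms} gives $\norm{\delta_JT_m}_{L^1}\leq2^\ell\norm{T_m}_{L^1}\leq C\norm{r_m}_n$. By Proposition~\ref{prop:capture}, \eqref{eq:freeze} and \eqref{eq:budget},
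\[
\Ea\Big[\sup_{t\geq0}\norm{\delta_J\hat F_t}_{L^1}\Big]\leq C\lambda\sum_{m\geq0}\Ea\Big[\frac{K}{p^\ell}\norm{r_m}_n+\frac{\beta K}{p}D_m\Big]\leq C\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
In (i), the assumption implies $p^\ell/K=o(n/\log^2(np))$. The claim then follows from Theorem~\ref{thm:limit} with $t^*=t$, and from \eqref{eq:decay}.

For (ii), choose $J$ with $|J|=\ell$ and $\norm{f_J}\neq0$. Integrating $\delta_JF^*(x,x')$ over $x'$ gives $\prod_{j\in J}(I-\mu_j)F^*=f_J$, because $f$ has order $\ell$. Hence $c_0=\norm{\min(1,|\delta_JF^*|)}_{L^1}$ is positive, and it does not depend on $p$. By subadditivity of $z\mapsto\min(1,|z|)$,
\[
c_0\leq2^\ell\dist(\hat F_t,F^*)+\norm{\delta_J\hat F_t}_{L^1}.
\]
As $\eta\to0$, the last term is $\oP$ uniformly in $t$, by Theorem~\ref{thm:barrier}~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shapley}}

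We keep the notation of Section~\ref{sec:proof-limit}. Importances are nonnegative and $\phi_j=0$ for $j\notin S$. It is therefore enough to show that $\sum_j\mathcal{I}_j(t)\to\sum_j\phi_j$ in probability, and that $\mathcal{I}_j(t)\geq\phi_j-\oP$ for each $j\in S$.

\medskip\noindent
\textbf{The total.} Let $m=\lfloor t/\lambda\rfloor$. By \eqref{eq:plateau}, $U(\lambda m)$ converges uniformly to $F^*-\mathcal{P}_\ell F^*$ for every fixed $\tau$. Since $\tau$ is arbitrary, \eqref{eq:W} gives $\norm{r_m-(y-\mathcal{P}_\ell F^*)}_n=\oP$. By Chebyshev's inequality,
\[
\sum_j\mathcal{I}_j(t)=\norm{r_0}_n^2-\norm{r_m}_n^2=\sum_{1\leq|J|\leq\ell}\norm{f_J}^2+\oP=\sum_j\phi_j+\oP.
\]

\medskip\noindent
\textbf{The lower bound.} Fix $j\in S$ and $1\leq\sigma<\tau$. For $J\subset S$ with $j\in J$ and $|J|=k\leq\ell$, let $\mathcal{B}_{J,j}\subset\mathcal{B}_k$ be the set of branches in which every feature of $J$ occurs exactly once, $j$ comes last, and no other feature of $S$ occurs. These sets are disjoint as $J$ varies.

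Let $g=g_J$, and fix the splits of such a branch. Summing $\norm{H_bg}^2$ over the directions gives $\norm{(\bigotimes_{l\in J}\Pi_{u_l})g}^2$, whose average over the thresholds is $\ip{g}{\Lambda_Jg}$. There are $\binom dk(k-1)!=c_k/k$ ways to place the features of $J$. Thus
\begin{equation}\label{eq:share}
K\int_{\mathcal{B}_{J,j}}\norm{H_bg}^2\,\rmd b=\big(1+O(1/p)\big)\frac{\kappa_k}{k}\ip{g}{\Lambda_Jg}.
\end{equation}

Consider the steps with $t_{k-1}\leq\lambda m<\sigma p^k/K$. They belong to stage $k$, and for large $p$ they all contribute to $\mathcal{I}_j(t)$. For $b\in\mathcal{B}_{J,j}$, Lemma~\ref{lem:population} gives $H_bU(\lambda m)=H_bU_J(\lambda m)$. This function is a bounded combination of two indicators, so by \eqref{eq:dev1} its empirical and population norms differ by at most $C_\tau\epsilon_n$. Also $\norm{U_J(\lambda m)-V_J(\lambda m)}\leq\sigma/\tau$. With \eqref{eq:dev2}, we get
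\[
\sqrt{\Gamma(b)}\geq\norm{H_bV_J(\lambda m)}-\xi,\qquad\xi=W+\sigma/\tau+C_\tau\epsilon_n.
\]
Since $\norm{V_J}\leq1$, it follows that
\[
\rho(b)\Gamma(b)\geq K\norm{H_bV_J(\lambda m)}^2-2K\xi-|K-\rho(b)|\sqrt{\Gamma(b)}.
\]
Integrate over $\mathcal{B}_{J,j}$, multiply by $\lambda(2-\lambda)$ and sum over these steps. The last term contributes $\oP$ by \eqref{eq:R}. The middle one contributes at most $C\sigma\xi$ in absolute value, with $C$ independent of $\tau$. By \eqref{eq:share}, the first one gives a Riemann sum in the variable $z=\kappa_k\lambda m$. As $\kappa_kt_{k-1}\to0$, this sum converges to
\[
\frac2k\int_0^{c_k\sigma}\ip{e^{-z\Lambda_J}f_J}{\Lambda_Je^{-z\Lambda_J}f_J}\,\rmd z=\frac{\norm{f_J}^2-\norm{e^{-c_k\sigma\Lambda_J}f_J}^2}{k}.
\]
The conditional mean of $\Gamma_{m,j}$ is the integral of $\rho\Gamma$ over the branches with last feature $j$. As noted at the start of Section~\ref{sec:proofs}, replacing $\Gamma_{m,j}$ by this mean changes $\mathcal{I}_j(t)$ by $\oP$. Summing over $J$ and using \eqref{eq:W},
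\[
\mathcal{I}_j(t)\geq\phi_j-\sum_{1\leq|J|\leq\ell}\norm{e^{-c_{|J|}\sigma\Lambda_J}f_J}^2-C\sigma(Z+\sigma/\tau)-\oP.
\]
By \eqref{eq:decay} and \eqref{eq:omega}, the error is arbitrarily small in probability if we choose first $\sigma$ and then $\tau$ large.\qed

\appendix

\section{Proofs related to Sections~\ref{sec:deviations} and~\ref{sec:gain}}\label{sec:appendix}

\subsection{Proofs of Lemmas~\ref{lem:deviation} and~\ref{lem:transfer}}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL05} in the following form. If a class of sets has at most $\mathbb{S}$ traces on any $2n$ points, then for an i.i.d.\ sample, with probability at least $1-2\alpha$, all its members $E$ satisfy
\begin{equation}\label{eq:VC}
\big|\sqrt{\P_n(E)}-\sqrt{\P(E)}\big|\leq2\sqrt{\log(4\mathbb{S}/\alpha)/n}.
\end{equation}
We always take $\alpha=1/p$.

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
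The class $\mathcal{A}$ has at most $(p(2n+1)^2)^{2d}$ traces, which gives \eqref{eq:dev1}.

For \eqref{eq:dev2}, we may replace $\mathcal{U}$ by its net, at the cost of an error $O(1/n)$. Write $g=y-F^*+U$. The sets $\{x\in A,\ g(x,y)>z\}$, with $A\in\mathcal{A}$, $U$ in the net and $z\in\mathbb{R}$, still satisfy $\log\mathbb{S}=O(\log(np))$. Let $\epsilon=O(\epsilon_n)$ be the resulting bound in \eqref{eq:VC}. By \eqref{eq:H}, it suffices to prove that, uniformly,
\[
\sqrt{\P_n(A)}\,\big|\P_n(g|A)-\P(U|A)\big|=O(\epsilon).
\]
If $\P_n(A)\leq4\epsilon^2$, this holds because $g$ and $U$ are bounded. Otherwise $\P_X(A)>0$, and every $E=\{x\in A,\ g>z\}$ satisfies $|\P_n(E)-\P(E)|\leq3\epsilon\sqrt{\P_n(A)}$. Integrating over $z$ in a bounded range gives
\[
\P_n(A)\big(\P_n(g|A)-\P(U|A)\big)=(\P_n-\P)\big[(g-\P(U|A))\1_A\big]=O\big(\epsilon\sqrt{\P_n(A)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
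We use Maurey's sampling argument, as in the margin bounds of \citet{SFBL98}. Choose integers $M$ with $t^*\log(np)\ll M\ll n/\log(np)$. For $m\geq1$, draw $i_1,\dots,i_M$ independently and uniformly in $\{0,\dots,m-1\}$, and set
\[
\tilde F=F_0+\frac{\lambda m}{M}\sum_{l=1}^MT_{i_l}.
\]
This function has mean $F_m$. By \eqref{eq:energy} and \eqref{eq:norms}, the mean of $\norm{\tilde F-F_m}_n^2+\norm{\tilde F-F_m}^2$ is at most
\[
\frac{\lambda m}{M}\,\lambda\sum_{i<m}\big(\norm{T_i}_n^2+\norm{T_i}^2\big)\leq\frac{Ct^*\log(np)}{M}=o(1).
\]
So every $F_m$ with $\lambda m\leq t^*$ is within $o(1)$, in both norms, of a linear combination $\tilde F$ of $M'=2^dM+1$ indicators of sets in $\mathcal{A}$.

Consider the sets $\{|\tilde F-G|>z\}$, where $\tilde F$ is any such combination, $G$ is in the net of $\mathcal{U}$, and $z>0$. Fix $2n$ points, the function $G$ and the traces of the $M'$ rectangles. The trace of the set is then determined by which of $4n$ affine functions of $M'+1$ real parameters are positive. By Sauer's lemma, there are at most $(4n+1)^{M'+1}$ possibilities. Altogether $\log\mathbb{S}=O(M\log(np))=o(n)$. By \eqref{eq:VC}, uniformly and with probability tending to one,
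\[
\dist(\tilde F,G)=\int_0^1\P_X(|\tilde F-G|>z)\,\rmd z\leq\P_n|\tilde F-G|+o(1)\leq\norm{\tilde F-G}_n+o(1).
\]
The triangle inequality concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gain}}

For $\bth=(j_i,u_i)_{1\leq i\leq d}$ with distinct features, let
\[
\psi_{\bth}(x)=\prod_{i=1}^d\big(\1_{x^{j_i}\leq u_i}-\mu[0,u_i]\big),
\]
and let $\psi_{\bth}=0$ otherwise. We have $|\psi_{\bth}|\leq1$. Also $\ip{\psi_{\bth}}{\psi_{\bth'}}=0$ unless $\bth$ and $\bth'$ use the same $d$ distinct features. For fixed $\bth$, this happens on a set of $\bth'$ of measure at most $\pi:=d!/p^d$.

\begin{lemma}\label{lem:gram}
If $n\leq p^d/\log^2p$, there is $c=c(d,\mu)>0$ such that, with probability tending to one,
\[
\int\ip{r}{\psi_{\bth}}_n^2\,\nu^{\otimes d}(\rmd\bth)\geq\frac cn\norm{r}_n^2\qquad\text{for all }r\in\mathbb{R}^n.
\]
\end{lemma}

\begin{proof}
We follow the decoupling argument of \citet[Theorem~5.62]{V12}; see \citet{MMM22} for similar estimates. Let $\Psi_i\in L^2(\nu^{\otimes d})$ be the function $\bth\mapsto\psi_{\bth}(X_i)$, and let $\mathbf{G}$ be the Gram matrix of $\Psi_1,\dots,\Psi_n$. The claim is that $\mathbf{G}\succeq cI$. We have
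\[
\mathbf{G}_{il}=\Big(\frac1p\sum_{j=1}^ph(X_i^j,X_l^j)\Big)^d+O(1/p),
\]
where $h(x,x')=\int_0^1(\1_{x\leq u}-\mu[0,u])(\1_{x'\leq u}-\mu[0,u])\,\rmd u$. The summands are independent and bounded by $1$. They are centered if $i\neq l$. If $i=l$ their mean is positive, because $\mu$ is not a Dirac mass. By Hoeffding's inequality and a union bound, for large $p$ and outside an event of probability $p^{-2d}$,
\begin{equation}\label{eq:entries}
\min_i\mathbf{G}_{ii}\geq2c,\qquad\max_{i\neq l}\mathbf{G}_{il}^2\leq C\log p/p.
\end{equation}
Let $\Delta$ be the off-diagonal part of $\mathbf{G}$ and $\upsilon^2=\E\norm{\Delta}_{\mathrm{op}}^2$. It remains to show that $\upsilon\to0$.

By the Schur test for the kernel $\ip{\psi_{\bth}}{\psi_{\bth'}}$, the second moment operator of $\Psi_i$ has norm at most $\pi$. Given $X_i$, the variables $\Delta_{il}^2$, $l\neq i$, are therefore independent with mean at most $\pi$. Truncate them at the level in \eqref{eq:entries} and apply the Chernoff bound. Outside an event of probability $2p^{-2d}$, all the sums $\sum_l\Delta_{il}^2$ are at most $2n\pi+C\log^2p/p$. They never exceed $n\leq p^d$, so
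\begin{equation}\label{eq:rows}
\E\max_i\sum_l\Delta_{il}^2\leq2n\pi+C\log^2p/p.
\end{equation}

Let $Q$ be a uniform random subset of $\{1,\dots,n\}$, and let $\Delta^Q$ keep only the entries of $\Delta$ in $Q\times Q^c$. The average of $\Delta^Q$ over $Q$ is $\Delta/4$, so $\upsilon^2\leq16\,\E\norm{\Delta^Q}_{\mathrm{op}}^2$. Given $Q$ and $(X_l)_{l\notin Q}$, the rows of $\Delta^Q$ are independent. The second moment matrix of each row has norm at most $\pi\norm{\mathbf{G}_{Q^c\times Q^c}}_{\mathrm{op}}\leq\pi(1+\norm{\Delta}_{\mathrm{op}})$.

Independent positive semidefinite $n\times n$ matrices $M_i$ satisfy
\[
\E\Big\lVert\sum_iM_i\Big\rVert_{\mathrm{op}}\leq2\Big\lVert\sum_i\E M_i\Big\rVert_{\mathrm{op}}+C\log(2n)\,\E\max_i\norm{M_i}_{\mathrm{op}}
\]
with an absolute constant $C$ \citep[Theorem~5.1]{Tr16}. Apply this conditionally to the outer products of the rows. With \eqref{eq:rows}, we obtain
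\[
\upsilon^2\leq Cn\pi(1+\upsilon)+C\log p\,\big(n\pi+\log^2p/p\big).
\]
Since $n\pi\log p\to0$, this implies $\upsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
We work on the events of Lemma~\ref{lem:gram} and \eqref{eq:dev1}. Fix $r$, and let $\mathcal{E}$ be the set of $\bth$ such that $\rho(b)<1/4$ for some $b\in\mathcal{B}(\bth)$. By \eqref{eq:symmetric} and Lemma~\ref{lem:entropy},
\[
\nu^{\otimes d}(\mathcal{E})\leq4\int(\sqrt{\rho(b)}-1)^2\,\rmd b\leq C\beta D(r).
\]
The function $\psi_{\bth}$ is bounded by $1$ and constant on the leaves of the symmetric tree $\bth$. As $r$ is centered, $\ip{r}{\psi_{\bth}}_n^2\leq\sum_{b\in\mathcal{B}(\bth)}\Gamma(b)$. By \eqref{eq:symmetric} and \eqref{eq:mean},
\[
\int_{\mathcal{E}^c}\ip{r}{\psi_{\bth}}_n^2\,\nu^{\otimes d}(\rmd\bth)\leq4D(r).
\]

To treat $\mathcal{E}$, note that $\psi_{\bth}\psi_{\bth'}$ is a combination of at most $4^d$ indicators of sets in $\mathcal{A}$, with coefficients bounded by $1$. By \eqref{eq:dev1}, $|\ip{\psi_{\bth}}{\psi_{\bth'}}_n|\leq C\epsilon_n$ unless $\bth$ and $\bth'$ use the same $d$ distinct features. The squared norm of the map $g\mapsto(\ip{g}{\psi_{\bth}}_n)_{\bth\in\mathcal{E}}$ equals the norm of the integral operator on $L^2(\mathcal{E})$ with kernel $\ip{\psi_{\bth}}{\psi_{\bth'}}_n$. The Schur test gives
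\[
\int_{\mathcal{E}}\ip{r}{\psi_{\bth}}_n^2\,\nu^{\otimes d}(\rmd\bth)\leq\norm{r}_n^2\big(\pi+C\epsilon_n\nu^{\otimes d}(\mathcal{E})\big)\leq\pi\norm{r}_n^2+C\beta\epsilon_nD(r).
\]
Adding the two bounds and using Lemma~\ref{lem:gram},
\[
(c/n-\pi)\norm{r}_n^2\leq C(1+\beta\epsilon_n)D(r).
\]
Finally, $n\pi\to0$ and $n\beta\epsilon_n\leq C\beta\sqrt{n\log p}\leq C(n+\beta^2\log p)$.
\end{proof}

\end{document}
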